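\documentclass{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\ep}{\varepsilon}
\newcommand{\V}{\underline V}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\Large\bf Discretizing the control of a mass of agents:\\
a sharp logarithmic rate in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the game of Bagagiolo, Capuani and Marzufero between a single player and a mass driven by velocity fields bounded in $L^\infty\cap H^1$, with bounded Lipschitz divergence. The initial density is Lipschitz and compactly supported. The costs are Lipschitz in the $L^2$ norm of the density and do not depend on the control of the mass. We prove that restricting the mass to $n$ time steps lowers the value by at most $C/\log n$, and that in dimension $d\ge2$ this rate is sharp in the worst case over the data. The lower bound persists if the mass may choose any $n$ vector fields and combine them in any admissible way. In dimension one the loss is $O(1/n)$.
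\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} Primary: 49N70; Secondary: 49M25; 35Q49; 41A46.

\section{Introduction}

This work concerns the zero-sum differential game between one player and a mass of agents introduced in \cite{BCM}. We determine how much the mass can lose when its control is discretized, in time or in space.

The position $y$ of the player and the density $m$ of the mass evolve in $\R^d$ according to
\begin{equation}\label{dyn}
y'=f(y,\alpha),\quad y(0)=y_0,\qquad\qquad m_t+\div(\beta m)=0,\quad m(0)=m_0 .
\end{equation}
The player minimizes, and the mass maximizes, the payoff
\begin{equation}\label{payoff}
J(y_0,m_0,\alpha,\beta)=\int_0^T\ell\big(y(t),m(t),t,\alpha(t)\big)dt+\psi\big(y(T),m(T)\big).
\end{equation}
The controls of the mass are exactly those of \cite{BCM}. For a fixed $M>0$,
\begin{equation}\label{controls}
\begin{aligned}
\tilde\cB&=\{b\in W^{2,\infty}\cap H^1(\R^d,\R^d):\ \|b\|_{L^\infty},\ \|b\|_{H^1},\ \|\div b\|_{W^{1,\infty}}\le M\},\\
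\cB&=\{\beta\in L^2([0,T],W^{2,\infty}\cap H^1):\ \beta(t)\in\tilde\cB\ \text{for a.e. }t\},
\end{aligned}
\end{equation}
where $\|b\|_{L^\infty}$ is the maximal Euclidean speed.

In \cite{BCM} the lower value $\V$ is studied through an Isaacs equation in $L^2$, and the synthesis of optimal feedbacks is given as one reason for this Hilbert setting. The usual way from such an equation to a control is to freeze an optimizing field over short time steps. A computation also confines the fields to a finite dimensional space. Either step produces a control of finite \emph{rank}, where the rank of $\beta$ is the least dimension of a subspace of $H^1$ containing $\beta(t)$ for a.e.\ $t$.

Let $\V_n^{\rm pc}$ be the lower value when the control of the mass is constant on each of $n$ equal time steps. Let $\V_n^{\rm rk}$ be the lower value when the mass may use every control in $\cB$ of rank at most $n$, with a subspace of its own choice. Suppose that $m_0\ge0$ is Lipschitz and compactly supported, and that $\ell,\psi$ are Lipschitz in $m\in L^2$. We prove in Theorem \ref{upper} that
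\[
0\le \V-\V_n^{\rm rk}\le \V-\V_n^{\rm pc}\le \frac{C}{\log n}.
\]
Our main result, Theorem \ref{lower}, is the converse. If $d\ge2$, then for every such $m_0\not\equiv0$ there is one bounded Lipschitz running cost $\ell(m,t)$ for which, with $\psi=0$,
\[
\sup_{1/2\le\vartheta\le1}\big(\V-\V_n^{\rm rk}\big)(y_0,\vartheta m_0)\ge\frac{c}{\log n}\qquad\text{for all }n\ge2 .
\]
Thus an accuracy $\ep$ may require $e^{c/\ep}$ time steps or basis fields. Adaptive switching times, higher order interpolation in time and bases tailored to the problem are all subject to this bound. The cost does not involve the player, so the obstruction is present for every dynamics $f$.

The example is built as follows. The mass arranges a portion of itself, of volume about $\ep^2$, in a lattice of mesh $\lambda\le e^{-c/\ep}$. It then carries the lattice at almost maximal speed while the columns vibrate with aperiodic signs. We show that any control which reproduces this motion must correlate with the vibration pattern at its current position. A space of dimension $n$ can do so only near $O(n)$ positions, and the speed limit prevents the mass from lingering there.

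The paper is organized as follows. Section \ref{sec2} gives a stability estimate for the density and constructs the travelling pattern. Section \ref{sec3} defines the discretized games and proves the upper bound. Section \ref{sec4} proves the lower bound. Section \ref{sec5} discusses the invariant sets of \cite{BCM} and the role of the hypotheses. In particular, the loss is $O(1/n)$ if $d=1$, or if a uniform Lipschitz bound is added to \eqref{controls}.

We end with a comparison with earlier work. In finite dimension, time discretizations of control problems and games with Lipschitz data converge at algebraic rates \cite{CDI,Sou}. The Hilbert approach of \cite{BCM} has been carried over to two masses in \cite{BCM2} and to state constraints in \cite{BR}. We know of no earlier rate for the discretization of this game. The estimates of \cite[\S2]{BCM} treat the Lipschitz constant of the flow as independent of $\beta\in\cB$. This fails for $d\ge2$ (see \S\ref{inv}), and we do not use those estimates.

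Logarithmic stability for Sobolev fields goes back to Crippa and De Lellis \cite{CDL}, see also \cite{Seis}, and our upper bound is an application of their method. Alberti, Crippa and Mazzucato \cite{ACM} constructed the self-similar mixer that we use to prepare the lattice. The idea of running a mixer fast on a small region comes from their work on loss of regularity \cite{ACM2}. It was used by Bru\`e and Nguyen \cite{BN} to show that logarithmic regularity is optimal, and a related rescaling gives loss of $H^1$ regularity for all nonconstant data \cite{CEIM}. These results concern the solution driven by a given field. Here we must exclude all controls of small rank, including those which look nothing like the original one. Counting parameters does not suffice, since even the controls of rank one form an infinite dimensional family. Our proof uses the commutator of DiPerna and Lions \cite{DL} to recover information on the control from the density. That translates of a profile are hard to approximate by a linear space is well known in model reduction \cite{OR}, and our signs are those of Rudin and Shapiro \cite{Rud}.

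\section{On the evolution of the mass}\label{sec2}

Throughout the paper we assume that
\begin{equation}\label{m0}
m_0\ge0\ \text{ is Lipschitz, compactly supported and not identically zero.}
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\R^d)$. Positive constants $C,c,c_0,c_1,\dots$ depend only on $d,M,T,m_0$. We fix a smooth probability density $\phi$ supported in $B(0,1/8)$ and put $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$.

Each $\beta\in\cB$ has a classical flow. We denote by $\Phi(x,t,s)$ the position at time $s$ of the agent which is at $x$ at time $t$. The Jacobian determinant of $\Phi(\cdot,t,s)$ lies in $[e^{-MT},e^{MT}]$, and the density is
\begin{equation}\label{repr}
m^\beta(x,t)=m_0(\Phi(x,t,0))\exp\Big(-\int_0^t\div\beta(\Phi(x,t,s),s)\,ds\Big).
\end{equation}
In particular $0\le m^\beta\le C$, and all the densities are supported in a fixed ball.

\subsection{A stability estimate}

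\begin{proposition}\label{stab}
Let $0<h\le1/2$, and let $\beta,\beta'\in\cB$ satisfy $\|\int_0^t(\beta-\beta')ds\|\le h$ for all $t\in[0,T]$. Then $\|m^\beta(t)-m^{\beta'}(t)\|\le C/|\log h|$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
Put $v=\beta-\beta'$, $\rho=h^{2/(d+6)}$, $v_\rho=\phi_\rho*v$ and $P(s)=\int_0^sv_\rho$. Then
\[
\|P(s)\|_{W^{2,\infty}}\le Ch\rho^{-2-d/2}=C\rho,\qquad
\|v-v_\rho\|+\|\div(v-v_\rho)\|_{L^\infty}\le C\rho .
\]
Fix $t$, and let $\Phi_s,\Phi'_s$ be the trajectories of $\beta,\beta'$ which are at $x$ at time $t$. Differentiating $P(\Phi_s,s)$ and $\div P(\Phi_s,s)$ in $s$, we see that $v_\rho(\Phi_s,s)$ and $\div v_\rho(\Phi_s,s)$ have integral $O(\rho)$ over every interval. Hence, for $\tau\le t$,
\[
\Big|\int_\tau^t\div v(\Phi_s,s)ds\Big|\le C\rho,\qquad
\Big|\int_\tau^t v(\Phi_s,s)ds\Big|\le C\rho+g_1(x),
\]
where $g_1=\int_0^t|v-v_\rho|(\Phi_s,s)ds$ satisfies $\|g_1\|\le C\rho$.

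Let $\mathsf M$ be the maximal operator. It is bounded on $L^2$, and
$|b(x)-b(\bar x)|\le C|x-\bar x|(\mathsf M|\nabla b|(x)+\mathsf M|\nabla b|(\bar x))$ for $b\in\tilde\cB$, see \cite{CDL}. Gronwall's lemma gives
\[
\sup_{s\le t}|\Phi_s-\Phi'_s|\le(C\rho+g_1)e^{g_2},\qquad
g_2=C\int_0^t\big(\mathsf M|\nabla\beta'|(\Phi_s,s)+\mathsf M|\nabla\beta'|(\Phi'_s,s)\big)ds,
\]
and $\|g_2\|\le C$. The set where $g_1>\sqrt\rho$ or $g_2>|\log\rho|/4$ has measure at most $C/|\log\rho|^2$. Outside it the two trajectories stay within $C\rho^{1/4}$ of each other. Since $m_0$ and $\div\beta'$ are Lipschitz, \eqref{repr} gives $|m^\beta-m^{\beta'}|\le C\rho^{1/4}$ there. The bounds on the densities and on their supports complete the proof.
\end{proof}

\subsection{A travelling pattern}\label{pattern}

Let $d\ge2$ and write $x=(x',z)\in\R^2\times\R^{d-2}$. When $d=2$ the variable $z$ is absent and all cutoffs in $z$ equal $1$. For a small $r>0$ we set
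\begin{gather*}
W_a=\Big(-\frac{ar}2,\frac{ar}2\Big)^2\times\Big(-\frac{a\sqrt r}2,\frac{a\sqrt r}2\Big)^{d-2},\qquad
\nu=|W_1|^{1/2}=r^{(d+2)/4}\le r,\\
N=\lfloor c_1/\nu\rfloor,\qquad\lambda=2^{-N}r .
\end{gather*}
As $r\to0$, the mesh $\lambda$ tends to zero faster than any power of $r$. Let $D=\{X\in\R^d:|X'-(\frac12,\frac12)|<\frac14\}$ and $\mathcal J=\Z\cap[-2^{N-1},2^{N-1})$. Given signs $\sigma_l=\pm1$, $l\in\mathcal J$, and $0\le q\le1/8$, we define
\[
\mu_q(x)=c_0\sum_{l,j\in\mathcal J}\mathbf 1_D\big(x/\lambda-(l+q\sigma_l)e_1-je_2\big).
\]
So the square $(-r/2,r/2)^2$ is divided into cells of side $\lambda$, each containing a disc, and the discs of column $l$ are shifted by $q\sigma_l\lambda e_1$. Finally, for $0<\delta\le1/24$, let
\begin{gather*}
I=[T/2,T],\qquad U=M-\sqrt\lambda,\qquad p(t)=U(t-T/2)e_1,\\
\omega=\frac{c_2}{\delta\nu},\qquad q(t)=\delta(2+\sin\omega t).
\end{gather*}

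\begin{proposition}\label{constr}
There are a choice of the origin of $\R^d$ and constants $c_0,c_1,c_2$ with the following property. For all small $r$, all $\delta\in(0,1/24]$ and all signs, there is a divergence-free $\beta_*\in\cB$ whose density $m_*$ satisfies
\[
\sup_{t\in I}\|m_*(\cdot+p(t),t)-\mu_{q(t)}\|_{L^2(W_8)}=o(\nu)\qquad\text{as }r\to0,
\]
uniformly in $\delta$ and in the signs.
\end{proposition}

The proof relies on two known results.
\begin{itemize}
\item[(A)] \cite[\S5]{ACM} There is a bounded divergence-free field $u_0\in L^\infty([0,1],H^1(\R^2,\R^2))$, supported in $(-\frac12,\frac12)^2$, whose continuity equation takes the indicator of $B(0,\frac14)$ at time $0$ to the indicator of the four discs $B((\pm\frac14,\pm\frac14),\frac18)$ at time $1$.
\item[(B)] \cite{DL} For a bounded divergence-free field in $L^\infty_tH^1_x$, bounded solutions of the continuity equation are unique, and their products are solutions. For a bounded compactly supported datum, the solutions driven by the mollified fields converge to the solution in $C_tL^2_x$.
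\end{itemize}

\begin{proof}
Let $g:[0,\infty)\to[0,1]$ be smooth, nonincreasing, compactly supported and equal to $1$ near $0$. On $\R^{d'}$, $d'\ge2$, the field
\[
b_g(X)=g(|X|)e_1+\frac{|X|g'(|X|)}{d'-1}\Big(e_1-\frac{X_1X}{|X|^2}\Big)
\]
is smooth and divergence-free, and $b_g\cdot e_1\le g(|X|)$. Planar fields will be regarded as fields on $\R^d$ with zero $z$-component. Fix a cutoff $\zeta\in C_c^\infty(\R^{d-2},[0,1])$ equal to $1$ on $[-4,4]^{d-2}$.

\smallskip
\emph{Step 1: isolating a disc, on $[0,T/4]$.} Take $d'=2$, with $g=1$ exactly on $[0,1/4]$ and $g=0$ on $[1/2,\infty)$. We use the field
\[
U_0\zeta(z)b_g(X),\qquad X=\big(x'-U_0(t-T/4)e_1\big)/r .
\]
Its $L^\infty$ and $H^1$ norms are at most $CU_0$ for all $r\le1$, so it is admissible for a small constant $U_0$. Choose a point $x_0$ with $c_0:=m_0(x_0)>0$, whose first coordinate differs by less than $U_0T/4$ from the maximum of $x_1$ on the support of $m_0$. Place the origin at $x_0+U_0Te_1/4$. Then $m_0$ vanishes near the origin.

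Where $\zeta=1$, trajectories satisfy $\dot X=(U_0/r)(b_g(X)-e_1)$. Those with $|X|\le1/4$ are translated rigidly. Moreover $X_2(1-g(|X|))$ is conserved. Along a trajectory with $|X|>1/4$ and $X_2\ne0$, the quantity $1-g(|X|)$ is therefore bounded below. Followed backwards from $T/4$, such a trajectory enters the region $X_1>1/2$ within a time $O(r)$, with a constant depending on its final $X$. It stays there, and the field vanishes there.

Consequently, for fixed $(X,Z)$, the density at time $T/4$ at the point $(rX,\sqrt rZ)$ tends to $c_0$ if $|X|<1/4$. It tends to $0$ if $|X|>1/4$ and $X_2\neq0$. By dominated convergence,
\[
\|m_*(T/4)-c_0\mathbf 1_{\{|x'|<r/4\}}\|_{L^2(W_8)}=o(\nu).
\]

\emph{Step 2: making the lattice, on $[T/4,3T/8]$.} For $j=0,\dots,N-1$ in turn, run a rescaled copy of $u_0$ for a time $\tau_j$ in each dyadic subsquare of side $2^{-j}r$ of $(-r/2,r/2)^2$. Multiply the resulting field by $\zeta(z/\sqrt r)$. It is divergence-free, its $L^\infty$ norm is at most $C2^{-j}r/\tau_j$, and its $H^1$ norm is at most $C\nu/\tau_j$. Both norms are at most $M$ if $\tau_j=C_1(2^{-j}r+\nu)$ with $C_1$ large. Then $\sum\tau_j\le C_1(2r+c_1)\le T/8$ for small $c_1$ and $r$. In the remaining time we use the zero field.

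The function $\mathbf 1_{W_8}$ is a stationary solution. By (A), the field takes $c_0\mathbf 1_{\{|x'|<r/4\}}\mathbf 1_{W_8}$ to $\mu_0\mathbf 1_{W_8}$. By (B), the $L^2(W_8)$ distance between two solutions is conserved. We now mollify the field in space. This makes it admissible, and by (B) a sufficiently fine mollification gives $\|m_*(3T/8)-\mu_0\|_{L^2(W_8)}=o(\nu)$.

\smallskip
\emph{Step 3: vibration and travel, on $[3T/8,T]$.} Take $d'=2$, with $g=1$ on $[0,3/8]$ and $g=0$ on $[1/2,\infty)$, and let
\[
b_{\rm v}(x)=\lambda\,\zeta(z/\sqrt r)\sum_{l,j\in\mathcal J}\sigma_l\,b_g\big(x'/\lambda-(l+\tfrac12,j+\tfrac12)\big).
\]
Then $\|b_{\rm v}\|_{L^\infty}\le C\lambda$ and $\|b_{\rm v}\|_{H^1}\le C\nu$. The flow of $b_{\rm v}$ preserves volume and the set $W_8$. Inside $W_8$, at time $q\le1/8$, it takes $\mu_0$ to $\mu_q$. On $[3T/8,T/2]$ we use the field $8T^{-1}q(T/2)b_{\rm v}$, which is admissible for small $r$.

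Next take $d'=d$ and $g(s)=g_0(\log s/\log\rho)$, where $0<\rho<1$ and $g_0$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Call the resulting field $b_{\rm c}$. It equals $e_1$ on $B(0,\rho^2)$, vanishes outside $B(0,\rho)$, and satisfies $|\nabla b_{\rm c}|\le C/(|x||\log\rho|)$. Since $d\ge2$, we can fix $\rho$ so small that $\|b_{\rm c}\|_{H^1}\le1/2$ and $|sg'(s)|\le1$. The radial and tangential parts of $b_{\rm c}$ are those of $e_1$ multiplied by $g$ and by $g+sg'/(d-1)$, so $|b_{\rm c}|\le1$. On $I$ we use
\[
\beta_*(x,t)=\big(Ub_{\rm c}+q'(t)b_{\rm v}\big)(x-p(t)).
\]
As $|q'|\le c_2/\nu$, we have $\|\beta_*\|_{H^1}\le M/2+Cc_2\le M$ for small $c_2$. Also $|\beta_*|\le U+C\lambda/\nu\le M$ for small $r$. In the frame moving with $p(t)$ the velocity in $W_8\subset B(0,\rho^2)$ is $q'(t)b_{\rm v}$, and the claim follows.
\end{proof}

\section{The discretized game: the upper bound}\label{sec3}

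The controls $\alpha$ are the measurable maps from $[0,T]$ to a compact set $A$. The dynamics $f$ is bounded, continuous and uniformly Lipschitz in $y$. We assume that $\ell$ and $\psi$ in \eqref{payoff} are bounded, continuous, and $1$-Lipschitz in $m\in L^2(\R^d)$.

Let $\mathcal C\subset\cB$. A strategy $\gamma$ assigns a control $\alpha$ to each $\beta\in\mathcal C$. It is non-anticipating if, for every $\tau$, controls which agree a.e.\ on $[0,\tau]$ have images which agree a.e.\ on $[0,\tau]$. The lower value associated with $\mathcal C$ is
\[
\inf_\gamma\sup_{\beta\in\mathcal C}J(y_0,m_0,\gamma[\beta],\beta),
\]
the infimum being over non-anticipating strategies. We call it $\V$ when $\mathcal C=\cB$, and $\V_n^{\rm rk}$ when $\mathcal C$ consists of the controls of rank at most $n$. We call it $\V_n^{\rm pc}$ when $\mathcal C$ consists of the controls which are constant on each interval $[jT/n,(j+1)T/n)$.

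\begin{theorem}\label{upper}
Under these assumptions and \eqref{m0}, for all $n\ge2$, $y_0\in\R^d$ and $\vartheta\in[0,1]$, at the point $(y_0,\vartheta m_0)$ we have
\[
0\le\V-\V_n^{\rm rk}\le\V-\V_n^{\rm pc}\le C/\log n .
\]
\end{theorem}

\begin{proof}
The first two inequalities follow by restricting strategies. For $\beta\in\cB$, let $\pi\beta$ be zero on the first step, and on each later step let it be the average of $\beta$ over the preceding one. Since $\tilde\cB$ is closed and convex, $\pi\beta\in\cB$. Moreover $\|\int_0^t(\beta-\pi\beta)\|\le3MT/n$. Proposition \ref{stab} gives $\|m^\beta(t)-m^{\pi\beta}(t)\|\le C/\log n$ for large $n$, and for the other $n$ this is trivial. By linearity the same bound holds for the datum $\vartheta m_0$.

If $\gamma$ is non-anticipating on the piecewise constant controls, then $\gamma\circ\pi$ is non-anticipating on $\cB$, and
\[
J(y_0,\vartheta m_0,\gamma[\pi\beta],\beta)\le J(y_0,\vartheta m_0,\gamma[\pi\beta],\pi\beta)+C/\log n .
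\]
We take the supremum over $\beta$ and then the infimum over $\gamma$.
\end{proof}

\section{The lower bound for $\V-\V_n^{\rm rk}$}\label{sec4}

We give $L^2(\R^d)\times[0,T]$ the distance $\|m-m'\|+|t-t'|$.

\begin{theorem}\label{lower}
Let $d\ge2$ and assume \eqref{m0}. There is a bounded $1$-Lipschitz running cost $\ell:L^2(\R^d)\times[0,T]\to[0,\infty)$ such that, with $\psi=0$ and for every $f$ and $y_0$,
\[
\sup_{1/2\le\vartheta\le1}\big(\V-\V_n^{\rm rk}\big)(y_0,\vartheta m_0)\ge c/\log n\qquad\text{for all }n\ge2 .
\]
\end{theorem}

This will follow from a statement on trajectories, which also covers controls that are only close to a subspace.

\begin{theorem}\label{track}
Let $d\ge2$ and assume \eqref{m0}. There are $c_*,\eta,\ep_*>0$ such that, for every $0<\ep\le\ep_*$, there is a divergence-free $\beta_\ep\in\cB$ with the following property. Let $\Gamma_\ep=\{(m^{\beta_\ep}(s),s):s\in[0,T]\}$. If $\beta\in\cB$ and a finite dimensional subspace $E\subset H^1(\R^d,\R^d)$ satisfy
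\begin{equation}\label{hyp}
\big|\{t\in[0,T]:\dist((m^\beta(t),t),\Gamma_\ep)\ge\ep\}\big|\le\eta,\qquad
\int_0^T\dist_{H^1}(\beta(t),E)\,dt\le\eta,
\end{equation}
then $\dim E\ge e^{c_*/\ep}$.
\end{theorem}

The proof requires some notation and four lemmas. Put $\eta=\delta^3$ and define $r$ by $\ep=\eta\nu$. We take $\delta$ sufficiently small, and then $r$ sufficiently small in terms of $\delta$. The constants $C,c,c_3,c_4$ below do not depend on $\delta,r,\beta,E$.

\smallskip
\emph{The signs.} Let $P_0=Q_0=1$, $P_{j+1}=P_j+Z^{2^j}Q_j$ and $Q_{j+1}=P_j-Z^{2^j}Q_j$ be the Rudin--Shapiro polynomials. They satisfy $|P_j|^2+|Q_j|^2=2^{j+1}$ for $|Z|=1$. Let $(\sigma_l)_{l\in\mathcal J}$ be the coefficients of $P_N$, in order, and put $\sigma_l=0$ for $l\notin\mathcal J$. Every dyadic block of coefficients is that of some $\pm P_j$ or $\pm Q_j$. Every interval is a disjoint union of such blocks, at most two of each length. Hence
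\begin{equation}\label{RS}
\Big|\sum_{l\in K}\sigma_le^{il\xi}\Big|\le C\sqrt{\#K}\qquad\text{for all intervals }K\subset\Z\text{ and all }\xi\in\R .
\end{equation}
Taking $\xi=0$ shows that runs of equal signs have bounded length. We let $\beta_\ep$ be the control of Proposition \ref{constr} for these signs.

\smallskip
\emph{A filter for the vibration.} Let $k(Y)=\phi(Y+e_1)-\phi(Y)$ and $\mathcal Km(x)=\int k(Y)m(x-\lambda Y)dY$. This operator annihilates functions of period $\lambda$ in $x_1$. The function $\Theta=c_0\sum_{j\in\Z}(\phi*\mathbf 1_D)(\cdot-je_2)$ is smooth, supported in $\{0<X_1<1\}$, $1$-periodic in $X_2$ and independent of the other variables. Taylor's formula gives, uniformly on $W_{3/4}$,
\begin{equation}\label{taylor}
\mathcal K\mu_q=qw+O(q^2),\qquad w(x)=\sum_l(\sigma_l-\sigma_{l+1})\,\partial_1\Theta(x/\lambda-le_1).
\end{equation}
We have $|w|+\lambda|\nabla w|\le C$. Since runs are bounded, $\int_{W_{1/4}}w^2\ge c\nu^2$.

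Let $\chi_0(x)=\chi_1(x'/r)\chi_2(z/\sqrt r)$, where $\chi_1,\chi_2$ are fixed smooth cutoffs with values in $[0,1]$, chosen so that $\chi_0=1$ on $W_2$ and $\chi_0=0$ outside $W_4$. Then $\chi=\chi_0(8\,\cdot)$ equals $1$ on $W_{1/4}$ and vanishes outside $W_{1/2}$. In the space $\cH=L^2(\R^d\times B(0,2))$ consider
\[
G(x,Y)=\chi(x)w(x)\mu_0(x-\lambda Y),\qquad G_s(x,Y)=G(x-p(s),Y),\quad s\in\R .
\]
A translation by at most $M\delta\lambda$ changes $\chi w$ by $O(\delta)$, and it changes $\mu_0$ on a fraction $O(\delta)$ of each cell. Therefore
\begin{equation}\label{Gcont}
\|G_s\|_\cH\le C\nu,\qquad\|G_s-G_{s'}\|_\cH\le C\sqrt\delta\,\nu\quad\text{if }|s-s'|\le\delta\lambda .
\end{equation}

\begin{lemma}\label{aper}
(i) If $\Pi$ is an orthogonal projection of $\cH$ of rank at most $n$, then
\[
\int_\R\|\Pi G_s\|_\cH^2\,ds\le Cn\lambda\nu^2 .
\]
(ii) Let $Q\subset W_{1/2}$ be a cube of side $\lambda^{1/2}$ parallel to the axes, and let $h\in\R^d$ satisfy $h_1\ge\lambda$ and $|h|\le M\lambda^{2/3}$. Then $\int_Q|w(x+h)-w(x)|^2dx\ge c|Q|$.
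\end{lemma}

\begin{proof}
(i) Since $\mu_0$ has period $\lambda$ in $x_1$ inside $W_1$, we can write
\[
G(x,Y)=\chi(x)\sum_l(\sigma_l-\sigma_{l+1})F(x_1/\lambda-l,x_2,Y),
\]
where $|F|\le C$ and $F$ vanishes unless its first argument is in $(0,1)$. The Fourier transform of $G$ in $x_1$ is
\[
\hat G=\lambda\int_0^1F(X_1,x_2,Y)e^{-i\xi\lambda X_1}\sum_l(\sigma_l-\sigma_{l+1})e^{-i\xi\lambda l}\chi\big(\lambda(X_1+l),x_2,z\big)\,dX_1 .
\]
The weights $\chi(\cdots)$ have total variation at most $C$ in $l$, and they vanish outside an interval of length $r/\lambda$. Summation by parts and \eqref{RS} give $|\hat G|\le C\sqrt{r\lambda}$. The relevant variables $(x_2,z,Y)$ range over a set of measure at most $C\nu^2/r$, so
\[
\sup_\xi\int|\hat G|^2dx_2\,dz\,dY\le C\lambda\nu^2 .
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality, $\int|\langle e,G_s\rangle_\cH|^2ds\le C\lambda\nu^2$ for every unit vector $e\in\cH$. We sum over an orthonormal basis of the range of $\Pi$.

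(ii) The average of $w$ over a period in $x_2$ is $\bar w(x_1/\lambda)$, where $\bar w=\sum_l(\sigma_l-\sigma_{l+1})\theta(\cdot-l)$ and $\theta=\int_0^1\partial_1\Theta\,dX_2$ is smooth, nonzero and supported in $(0,1)$. Put $H=h_1/\lambda$. Let $K$ be the $x_1$-side of $Q/\lambda$, which has length $\Lambda=\lambda^{-1/2}$. By Jensen's inequality it suffices to prove that $\int_K|\bar w(\cdot+H)-\bar w|^2\ge c\Lambda$.

Let $g$ be the part of the sum defining $\bar w$ for which $(l,l+1)\subset K$. Then $\int g^2\ge c\Lambda$ because runs are bounded, and $|\hat g(\xi)|^2\le C\Lambda/(1+\xi^2)$ by \eqref{RS}. As $H\ge1$, the set $\{\xi:|e^{iH\xi}-1|<\kappa\}$ meets every interval of length $2\pi$ in measure at most $C\kappa$. For a small constant $\kappa$, this set carries at most half of $\int|\hat g|^2$. Hence $\int|g(\cdot+H)-g|^2\ge c\Lambda$. Finally, the bounded functions $g(\cdot+H)-g$ and $(\bar w(\cdot+H)-\bar w)\mathbf 1_K$ agree outside a set of measure $O(H)=o(\Lambda)$.
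\end{proof}

We now fix $\beta$ and $E$ satisfying \eqref{hyp}, and write $m=m^\beta$, $u=\mathcal Km$ and $n=\dim E$. Let $\cG$ be the set of $t\in[T/2+\ep,T]$ such that $\dist((m(t),t),\Gamma_\ep)<\ep$. Then $|I\setminus\cG|\le2\eta$. For $t\in\cG$ choose $s=s(t)\in I$ with $\|m(t)-m^{\beta_\ep}(s)\|+|t-s|<\ep$. Taking the first suitable term of a dense sequence makes this choice measurable. By Proposition \ref{constr} and \eqref{taylor}, for $t\in\cG$ we have
\begin{gather}
|p(t)-p(s)|\le M\eta r\le r/16,\qquad|q(t)-q(s)|\le C\eta,\label{g1}\\
\|m(\cdot+p(s),t)-\mu_{q(s)}\|_{L^2(W_8)}\le2\eta\nu,\label{g2}\\
\|u(\cdot+p(s),t)-q(s)w\|_{L^2(W_{3/4})}\le C\delta^2\nu.\label{g3}
\end{gather}
In particular $W_{1/2}+p(t)\subset W_{3/4}+p(s)$.

The next lemma says that the agents in the pattern must run at nearly full speed. Since $\beta_1=\beta\cdot e_1\le M$, the speed deficit
\[
\Delta(t)=\nu^{-2}\int_{W_{1/2}+p(t)}\big(M-\beta_1(x,t)\big)dx,\qquad t\in I,
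\]
has a nonnegative integrand. Also $\Delta\le C$.

\begin{lemma}\label{speed}
We have $\int_I\Delta\,dt\le C\eta$.
\end{lemma}

\begin{proof}
Let $\varphi=x_1\chi_0$ and $F(t)=\int\varphi(x-p(t))m(x,t)dx$. Then $|F|\le Cr\nu^2$ and $|\nabla\varphi|\le C$, so that
\[
F'(t)=\int(\beta-Ue_1)\cdot\nabla\varphi(x-p(t))\,m\,dx=O(\nu^2).
\]
Let $t\in\cG$. On the support of $\mu_{q(s)}$ we have $\nabla\varphi(x+p(s)-p(t))=\chi_0(x)e_1+O(\sqrt r)$, because only the cutoff in $z$ varies there. By \eqref{g2}, for small $r$,
\[
-F'(t)=\int\big(M-\beta_1(x+p(s),t)\big)\chi_0\,\mu_{q(s)}\,dx+O(\eta\nu^2).
\]
The integrand is nonnegative. On each cube of the grid $\lambda\Z^d$ contained in $W_1$, we have $\chi_0=1$ and the mean of $\mu_{q(s)}$ is $\pi c_0/16$. By the Poincar\'e inequality for $\beta_1$ on these cubes, replacing $\mu_{q(s)}$ by its mean causes a total error at most $C\lambda$. Thus $-F'(t)\ge c\nu^2\Delta(t)-C\eta\nu^2$ a.e.\ on $\cG$. We integrate over $I$ and use $|I\setminus\cG|\le2\eta$ and $r\le\eta$.
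\end{proof}

Define the linear map $L:H^1(\R^d,\R^d)\to\cH$ by
\[
Lb(x,Y)=\nabla k(Y)\cdot\frac{b(x)-b(x-\lambda Y)}{\lambda},\qquad\text{so that}\quad\|Lb\|_\cH\le C\|\nabla b\| .
\]
Applying $\mathcal K$ to the continuity equation gives the commutator identity
\begin{equation}\label{comm}
u_t+\beta\cdot\nabla u=R,\qquad R(x,t)=\int L\beta(x,Y,t)\,m(x-\lambda Y,t)\,dY,\qquad\|R(t)\|\le C .
\end{equation}
From now on $\Pi$ is the orthogonal projection of $\cH$ onto $L(E)$.

\begin{lemma}\label{flux}
There are $c_3>0$ and $\cT\subset\cG$ such that $|\cT|\ge c_3$ and $\|\Pi G_{s(t)}\|_\cH\ge c_3\nu$ for all $t\in\cT$.
\end{lemma}

\begin{proof}
Let $\chi^t=\chi(\cdot-p(t))$ and $\cE(t)=\frac12\int\chi^tu^2dx$. We estimate the variation of $\cE$ in two ways.

Put $S=\int\chi w^2$, so that $c\nu^2\le S\le C\nu^2$. By \eqref{g1} and \eqref{g3}, $\cE(t)=\frac12Sq(t)^2+O(\delta^3\nu^2)$ on $\cG$. On the rest of $I$, which has measure at most $2\delta^3$, we have $\cE=O(\nu^2)$. The mean of $q(t)^2\sin\omega t$ over a period is $2\delta^2$. So for small $\delta$ and $r$ we get $\int_I\cE\sin\omega t\,dt\ge c\delta^2\nu^2$. An integration by parts yields
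\begin{equation}\label{varlow}
\int_I|\cE'|\,dt\ge c\,\omega\delta^2\nu^2-C\nu^2\ge c\delta\nu .
\end{equation}

On the other hand, \eqref{comm} gives
\[
\cE'=\frac12\int u^2\big((\beta-Ue_1)\cdot\nabla\chi^t+\chi^t\div\beta\big)dx+\langle L\beta(t),\tilde G_t\rangle_\cH,
\]
where $\tilde G_t(x,Y)=\chi^t(x)u(x,t)m(x-\lambda Y,t)$. Since $|\nabla\chi|\le C/r$ and $\nu\le r$, we have $|\cE'|\le C\nu$ a.e.\ on $I$.

For $t\in\cG$ the first term is $O(\delta^2\nu)$ by \eqref{g3}. In $\tilde G_t(x+p(s),Y)$ we replace successively $u$ by $q(s)w$, the cutoff by $\chi$, the density by $\mu_{q(s)}$, and $\mu_{q(s)}$ by $\mu_0$. By \eqref{g1}--\eqref{g3} and $\|\mu_{q(s)}-\mu_0\|_{L^2(W_1)}\le C\sqrt\delta\,\nu$, the four errors in $\cH$ are $O(\delta^2\nu)$, $O(\delta\eta\nu)$, $O(\delta\eta\nu)$ and $O(\delta^{3/2}\nu)$. Hence $\|\tilde G_t-q(s)G_s\|_\cH\le C\delta^{3/2}\nu$. Moreover
\[
|\langle L\beta,G_s\rangle_\cH|\le|\langle L\beta,\Pi G_s\rangle_\cH|+|\langle(1-\Pi)L\beta,G_s\rangle_\cH|
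\le C\|\Pi G_s\|_\cH+C\nu\dist_{H^1}(\beta(t),E).
\]
Using \eqref{hyp} and $|I\setminus\cG|\le2\delta^3$, we obtain
\[
\int_I|\cE'|\,dt\le C\delta\int_\cG\|\Pi G_{s(t)}\|_\cH\,dt+C\delta^{3/2}\nu .
\]
With \eqref{varlow}, this gives $\int_\cG\|\Pi G_{s(t)}\|_\cH\,dt\ge c\nu$ for small $\delta$. The integrand is at most $C\nu$, and the lemma follows.
\end{proof}

It remains to exclude that the pattern appears to stand still while the agents run through it.

\begin{lemma}\label{still}
There is $c_4>0$ with the following property. If $t_1,t_2\in\cG$ satisfy $2\lambda/M\le t_2-t_1\le\lambda^{2/3}$ and $|s(t_1)-s(t_2)|\le\delta\lambda$, then $\int_{t_1}^{t_2}\Delta\,dt\ge c_4(t_2-t_1)$.
\end{lemma}

\begin{proof}
We use coordinates centered at $p(s(t_1))$ for $u$ and $\beta$, and put $q_1=q(s(t_1))\ge\delta$. By \eqref{g3} and the Lipschitz bounds on $w$ and $q$,
\begin{equation}\label{same}
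\|u(t_i)-q_1w\|_{L^2(W_{1/2})}\le C\delta^2\nu,\qquad i=1,2 .
\end{equation}
Let $\Psi=\Phi(\cdot,t_1,t_2)$. Integrating \eqref{comm} along the flow gives $\|u(t_2)\circ\Psi-u(t_1)\|\le C\lambda^{2/3}$.

Consider the cubes $Q$ of the grid $\lambda^{1/2}\Z^d$ contained in $W_{1/4}$. Their total volume is at least $c\nu^2$. By \eqref{g1}, they lie in the domain of integration of $\Delta(t)$ for all $t\in[t_1,t_2]$. During this time, trajectories starting in $Q$ stay in the concentric cube $3Q\subset W_{1/2}$.

Let $\beta_Q(t)$ be the mean of $\beta(t)$ on $Q$, and let $h_Q=\int_{t_1}^{t_2}\beta_Q\,dt$, so that $|h_Q|\le M\lambda^{2/3}$. The Poincar\'e inequality gives $\|\beta-\beta_Q\|_{L^2(3Q)}\le C\lambda^{1/2}\|\nabla\beta\|_{L^2(3Q)}$. By Minkowski's inequality, the Jacobian bounds and the bounded overlap of the cubes $3Q$,
\[
\Big(\sum_Q\int_Q|\Psi(x)-x-h_Q|^2dx\Big)^{1/2}\le C\lambda^{1/2}(t_2-t_1)\le C\lambda^{7/6}.
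\]
Since $|\nabla w|\le C/\lambda$, these estimates and \eqref{same} give, for small $r$,
\[
\Big(\sum_Q\int_Q|w(x+h_Q)-w(x)|^2dx\Big)^{1/2}\le C\lambda^{1/6}+\frac C\delta\big(\delta^2\nu+\lambda^{2/3}\big)\le C\delta\nu .
\]
By Lemma \ref{aper}(ii), the cubes with $h_Q\cdot e_1\ge\lambda$ have total volume at most $C\delta^2\nu^2$. For small $\delta$ the other cubes have total volume at least $c\nu^2$, and each of them satisfies
\[
\int_{t_1}^{t_2}\!\!\int_Q(M-\beta_1)\,dx\,dt\ge|Q|\big(M(t_2-t_1)-\lambda\big)\ge\tfrac12M|Q|(t_2-t_1).
\]
Summing over these cubes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{track}]
Remove from $\cT$ all $t_1$ such that $\int_{t_1}^{t_2}\Delta\ge c_4(t_2-t_1)$ for some $t_2\in(t_1,T]$. By the weak type maximal inequality and Lemma \ref{speed}, the removed set has measure at most $C\delta^3$. For small $\delta$, the remaining set $\cT'$ has measure at least $c_3/2$.

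Divide $\R$ into intervals of length $\delta\lambda$, and call an interval active if it contains $s(t)$ for some $t\in\cT'$. By Lemma \ref{flux} and \eqref{Gcont}, for small $\delta$ we have $\|\Pi G_s\|_\cH\ge c_3\nu/2$ throughout every active interval. By Lemma \ref{aper}(i), there are at most $Cn/\delta$ active intervals.

Next divide $I$ into at most $C\lambda^{-2/3}$ windows of length at most $\lambda^{2/3}$. Fix a window and an active interval. By Lemma \ref{still}, the times $t\in\cT'$ in this window for which $s(t)$ lies in this interval form a set of diameter at most $2\lambda/M$. Therefore
\[
\frac{c_3}2\le|\cT'|\le C\,\frac n\delta\,\lambda^{-2/3}\,\lambda .
\]
We now fix $\delta$, and hence $\eta$. For small $r$ we get $n\ge c\delta\lambda^{-1/3}\ge2^{N/3}$. Since $N=\lfloor c_1\eta/\ep\rfloor$, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $B$ be a ball containing the supports of all the densities, and let $\bar\ep=\min\{\ep_*,|B|^{-1/2}\int m_0\}$. For $j\ge1$ put $\ep_j=2^{-j}\bar\ep$, $\vartheta_j=1-2^{-j}$ and $\Gamma^j=\{(\vartheta_jm,t):(m,t)\in\Gamma_{\ep_j}\}$. The function
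\[
\ell(m,t)=\sup_{j\ge1}\Big(\frac{\ep_j}2-\dist\big((m,t),\Gamma^j\big)\Big)^+
\]
is bounded and $1$-Lipschitz.

Start the game from $\vartheta_jm_0$, so that the density is $\vartheta_jm^\beta$. The total mass is conserved. So for $l\ne j$, the distance of $(\vartheta_jm^\beta(t),t)$ from $\Gamma^l$ is at least $|\vartheta_j-\vartheta_l|\,|B|^{-1/2}\int m_0\ge\ep_l/2$. Only the $j$-th term of $\ell$ can be positive, and the control $\beta_{\ep_j}$ shows that $\V(y_0,\vartheta_jm_0)=T\ep_j/2$.

If $\ell(\vartheta_jm^\beta(t),t)>0$, then $\dist((m^\beta(t),t),\Gamma_{\ep_j})<\ep_j$, because $\vartheta_j\ge1/2$. Suppose that $\beta$ has rank at most $n<e^{c_*/\ep_j}$. By Theorem \ref{track}, the running cost vanishes on a set of times of measure greater than $\eta$. Hence
\[
(\V-\V_n^{\rm rk})(y_0,\vartheta_jm_0)\ge\eta\ep_j/2 .
\]
Given $n\ge2$, take the least $j\ge1$ with $n<e^{c_*/\ep_j}$. Then $\ep_j\ge\min\{\ep_1,c_*/(2\log n)\}$, which gives the claim.
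\end{proof}

\section{Comments on the invariant sets and on the hypotheses}\label{sec5}

\subsection{The size of the invariant sets}\label{inv}

The Isaacs equation of \cite{BCM} is posed on a compact set which is invariant under all controls. Section \ref{sec2} tells how large such a set must be. Let $\mathcal N(\ep)$ be the least number of $L^2$ balls of radius $\ep$ which cover $\mathcal R=\{m^\beta(T):\beta\in\cB\}$.

\begin{proposition}
Let $d\ge2$ and assume \eqref{m0}. For small $\ep$,
\[
c/\ep\le\log\log\mathcal N(\ep)\le C/\ep .
\]
In particular, $\mathcal R$ is precompact in $L^2$ and unbounded in $H^s$ for every $s>0$.
\end{proposition}

\begin{proof}
The translate $m^\beta(\cdot+h)$ is the solution with control $\beta(\cdot+h)$ and datum $m_0(\cdot+h)$. By Proposition \ref{stab} and \eqref{repr}, $\|m(\cdot+h)-m\|\le C/|\log|h||$ for $m\in\mathcal R$ and small $h$. So each $m\in\mathcal R$ is within $\ep/2$ of its piecewise average on a grid of mesh $e^{-C/\ep}$. These averages lie in a ball of radius $C$ in a space of dimension at most $e^{C/\ep}$. This gives the upper bound.

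A greedy choice produces $\exp(c2^N)$ sign vectors, any two of which differ in at least a quarter of their entries. Apply Proposition \ref{constr} to each of them, with $\delta=1/24$. The final densities are at mutual distance at least $c\nu$, and $N=\lfloor c_1/\nu\rfloor$. This gives the lower bound.

Finally, for a bounded subset of $H^s$ with supports in a fixed ball, the same averaging gives $\log\log\mathcal N(\ep)=O(|\log\ep|)$.
\end{proof}

The horizon $T$ is arbitrary. Hence, for $d\ge2$, the set $X$ of \cite[\S4]{BCM}, whose trajectories are required to stay bounded in $W^{1,\infty}$, contains no nonzero density at any time $t<T$. The underlying qualitative phenomenon, loss of $H^1$ regularity, is due to \cite{ACM2,CEIM}.

\subsection{The hypotheses}

\emph{Regularity in space.} Suppose that a uniform Lipschitz bound is added to $\tilde\cB$. For $d=1$ it already follows from the bound on the divergence. Then $P(s)=\int_0^s(\beta-\pi\beta)$ and $\div P$ are $O(1/n)$ in $W^{1,\infty}$. The proof of Proposition \ref{stab} works without mollification, with $g_1=0$ and $g_2\le C$. So Theorem \ref{upper} holds with $C/n$ in place of $C/\log n$.

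\emph{Regularity in time.} Let $\beta\in\cB$ satisfy the first condition in \eqref{hyp}, and let $\Lambda$ be its total variation as a curve in $H^1$. Its values at $n$ equally spaced times span a space $E$ with $\int_0^T\dist_{H^1}(\beta(t),E)dt\le T\Lambda/n$. Theorem \ref{track} then gives $\Lambda\ge\eta(e^{c_*/\ep}-1)/T$. Thus the trajectory cannot be followed by controls of moderate variation in time either.

\emph{The costs.} The cost in Theorem \ref{lower} satisfies the hypotheses of \cite[\S3]{BCM}, but it is a running cost and it detects fine scales through the $L^2$ norm. We do not know the optimal rate for purely final costs, or for costs which are Lipschitz in the Wasserstein distance.

\end{document}
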